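# Seeded watershed cuts with random weights are #P-hard: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the edge weights of a graph are independent random variables, the seeded watershed cut gives each node a distribution over labels. Straehle et al. showed that computing this distribution is #P-hard by a reduction from two-terminal network reliability, and they stated a converse reduction. We give short proofs of both directions. Hardness needs one extra edge and one exchange argument. The converse follows from counting the inputs on which Kruskal's algorithm returns a given label. For arbitrary weight distributions this yields the label probability as a limit, with one reliability problem per term. For finite or uniform distributions with rational data, a single reliability problem of polynomial size yields the exact value. The counting argument replaces an integral formula in the original proof, which fails on a graph with four nodes.

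## 1 Introduction

Seeded segmentation extends a few labels supplied by a user to a whole image. The watershed cut does this with one minimum spanning tree (MST) computation. Its edge weights come from noisy measurements, so it is natural to treat them as random and to ask how probable each label is at each node. Straehle, Koethe, Knott, Briggman, Denk and Hamprecht [1] use these probabilities to direct the user to doubtful locations, and they estimate them by sampling.

Their main theoretical result explains why one has to sample. Two-terminal network reliability reduces to the computation of a label probability, which is therefore #P-hard [1, Lemma 7.6]. Conversely, a label probability with arbitrary weight distributions reduces to a series of reliability problems [1, Lemma 7.7]. This paper gives a simpler proof of that result. Its contributions are the following:

- We embed any reliability problem on a connected graph in a watershed problem by attaching a single pendant edge.
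- We prove the converse by counting. For arbitrary independent weights it is a limiting statement, as in [1], and we give an explicit error bound. For finite or uniform distributions with rational data it is exact and takes polynomial time.
- We show that the formula used for the converse in [1] is incorrect, so that this direction needed a new argument.

The only results we use without proof are the correctness of Kruskal's algorithm and the Cook–Levin construction.

## 2 Background and related work

Watershed cuts were identified with minimum spanning forests in [2]. The model with random edge weights is that of [1], which contains the only earlier proof of its hardness that we know of. The probabilistic watershed [3] keeps the weights fixed and draws the forest at random instead, which leads to a tractable problem.

Two-terminal reliability was shown to be #P-hard by Valiant [4]. It is a common starting point for hardness results on random graphs, for example on the expected length of an MST [5]. Adding an edge between the two terminals is a standard device in such reductions. It is used for the expected diameter in [6], and for sums of component counts in the study of stochastic MSTs in [7]. Our hardness proof combines this device with the idea from [1] of placing a fixed weight between the weights of active and inactive edges.

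The hardness of reliability enters [1] as a citation. We include a proof, so that neither direction of our argument depends on a hidden reduction. It adapts the correspondence between minimum cuts and bipartite independent sets due to Provan and Ball [8]. As in [9, Section 8], small failure probabilities make the minimum cuts dominate. Inclusion–exclusion, reading coefficients from the digits of one number, and sampling through quantile functions are standard techniques.

## 3 Label probabilities of watershed cuts

Section 3.1 fixes the segmentation rule and Section 3.2 introduces the two probabilistic problems. Section 3.3 states how they are related. The proofs are in the Appendix.

### 3.1 Seeds and spanning trees

Let $G=(V,E)$ be a connected undirected graph with $m$ weighted edges and a nonempty set of labeled nodes, the seeds. In [1] the seeds are tied to a root by auxiliary edges that always belong to the MST. Contracting these edges gives the following description.

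**Definition 3.1 (Seeded watershed cut)** *Merge all seeds into one root and compute an MST of the resulting multigraph. The tree path from an unseeded node to the root ends with an edge that, in $G$, is incident to a seed. The node receives the label of that seed.*

To settle ties, we number the edges and use Kruskal's algorithm [10]. It processes the edges by increasing weight, takes equal weights by increasing number, and keeps each edge that closes no cycle. The labels depend on the weights only through this *processing order*.

### 3.2 Random weights and random failures

**Definition 3.2 (Stochastic watershed cut)** *Let the weights $w_e\sim PD_e$ be independent real random variables. The problem is to compute the probability $p_i(l)$ that node $i$ receives label $l$.*

**Definition 3.3 (Two-terminal reliability)** *A network is a connected undirected graph with terminals $s\ne t$, in which each edge $e$ is independently active with probability $r_e$ and fails otherwise. Its reliability is the probability that a path of active edges joins $s$ and $t$.*

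Connectedness is no restriction here, since edges with $r_e=0$ may be added. Rational numbers are written in binary.

An algorithm needs some form of access to the distributions $PD_e$. We use their quantile functions
$$Q_e(u)=\inf\{h:\Pr(w_e\le h)\ge u\},\qquad 0<u<1 .$$
Each $Q_e$ is nondecreasing, and $Q_e(U)\sim PD_e$ when $U$ is uniform on $(0,1)$.

**Definition 3.4 ($k$-bit comparator)** *For $j\in\{0,\dots,2^k-1\}$ put $\hat w_e(j)=Q_e\big((j+\tfrac12)2^{-k}\big)$. A $k$-bit comparator is a Boolean circuit that, given $e,j,f,j'$, decides whether $\hat w_e(j)\le\hat w_f(j')$.*

Every family of distributions has a comparator for every $k$, if only as a lookup table. It has one of polynomial size whenever these quantiles can be compared in polynomial time.

### 3.3 The two reductions

**Theorem 3.5**

**(a)** *Adding one node and one edge turns any network into a stochastic watershed cut instance, with two seeds and weights in $\{1,2,3\}$, in which a label probability equals the reliability. This holds however ties are broken. In particular, the stochastic watershed cut is #P-hard.*

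**(b)** *Let the seeds and the distributions $PD_e$ be arbitrary, and fix $i$ and $l$. There is a series of networks $H_1,H_2,\dots$ such that the reliability of $H_k$ yields a number $p^{(k)}$ with*
$$|p_i(l)-p^{(k)}|\le m^2\,2^{-k}.$$
*Given a $k$-bit comparator, both the construction of $H_k$ and the recovery of $p^{(k)}$ from its reliability take time polynomial in $k$ and in the sizes of $G$ and the comparator.*

**(c)** *Suppose that each $PD_e$ is given by a finite list of rational values and rational probabilities, or is uniform on an interval with rational endpoints. Then $p_i(l)$ can be computed exactly in polynomial time from the reliability of one network.*

Parts (a) and (b) are the two directions stated in [1]. Part (c) is an addition. It covers the instances in (a) and, for rational parameters, the uniform noise used in the experiments of [1].

## 4 Evaluation

### 4.1 The hardness proof

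The reduction in [1] joins a background node to every node of the network. Its proof must therefore allow for background labels entering the tree anywhere. In our construction the background seed has degree one, and the only question is whether its edge lies in the tree. Given the hardness of reliability, which [1] also assumes, Lemma 6.2 is the entire proof.

### 4.2 The converse

For two labels, let $h_1$ and $h_2$ be the lowest heights of paths from node $i$ to a seed of the respective label, where the height of a path is its largest weight. The proof in [1, Section 9] solves three reliability problems at each threshold $h$, obtaining the probabilities of $h_1\le h$, of $h_2\le h$ and of $\min(h_1,h_2)\le h$. It combines them and identifies $p_i(1)$ with
$$\int_0^\infty \Pr(h_1\le h<h_2)\,dh. \tag{1}$$

This integral is the expectation of $\max(h_2-h_1,0)$, which in general differs from $p_i(1)$. Take a star whose three leaves are a seed of label 1, a seed of label 2, and the node $i$. Give their edges the weights $1$, $2$ and $3$, respectively. Then $p_i(1)=1$, but $h_1=h_2=3$ and (1) vanishes.

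Exchanging the weights $1$ and $2$ gives $p_i(1)=0$ and leaves $h_1$ and $h_2$ unchanged. Hence no other formula in these three reliabilities can be correct either. The example also works with continuous weights on small intervals around $1$, $2$ and $3$. The hardness result of [1] is not affected.

Our proof of the converse uses no path heights, conditional probabilities or integration over thresholds, and it treats any number of labels at once. Its networks are newly constructed rather than thresholded copies of $G$.

## 5 Conclusion

One pendant edge turns a reliability into a label probability. In the other direction, a label probability is a limit of normalized counts, and each count can be read from one reliability. For finite or uniform distributions with rational data, rounding a single term gives the exact answer in polynomial time.

## 6 Appendix

### 6.1 General

We use the Cook–Levin construction in its usual counting form [11]. A polynomial-time algorithm on inputs of a given length can be converted in polynomial time into a Boolean circuit. A circuit can in turn be converted in polynomial time into a formula in conjunctive normal form (CNF) whose satisfying assignments correspond bijectively to the accepted inputs. In particular, counting the satisfying assignments of a CNF formula is #P-hard.

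The next lemma is the known hardness of reliability [4, 8], in the form that we need.

**Lemma 6.1** *From a CNF formula one can construct in polynomial time a network with rational probabilities, from whose reliability the number of satisfying assignments can be computed in polynomial time.*

**Proof** We may assume that there are $\nu\ge1$ variables and that no clause is empty. Add the clause $v\vee\neg v$ for each variable $v$. Let $Y$ be the set of clauses and $X$ the set of $2\nu$ literals. The satisfying assignments are exactly the $\nu$-element subsets of $X$ that meet every clause.

Call a pair $Y'\subseteq Y$, $X'\subseteq X$ *independent* if no literal of $X'$ occurs in a clause of $Y'$. Let $c_{a,b}$ be the number of independent pairs with $|Y'|=a$ and $|X'|=b$. For fixed $X'$, the sum of $(-1)^{|Y'|}$ over independent pairs is $1$ if $X'$ meets every clause and $0$ otherwise. The required count is thus $\sum_a(-1)^a c_{a,\nu}$, and it suffices to find the $c_{a,b}$.

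*The network.* Take the nodes $\{s,t\}\cup Y\cup X$. For each clause $y$ and each literal $x$ in it, call the path $s,y,x,t$ a *route*. The network is the union of the routes. Let it have $M$ routes and $n=|X|+|Y|+M\ge5$ edges, and put
$$\delta=2^{-n},\qquad \varepsilon=2^{-2n^3}.$$
An edge lying on $d$ routes fails with probability $\varepsilon^d$, multiplied by $\delta^n$ if it is incident to $s$ and by $\delta$ if it is incident to $t$. These probabilities are at most $\varepsilon$ and have polynomially many bits.

*The dominant cuts.* An edge set $F$ that separates $s$ from $t$ meets every route. Call an edge set *tight* if it meets every route exactly once. The edges of a tight set at $s$ and at $t$ define an independent pair $(Y',X')$. Its remaining edges must be exactly those between $Y\setminus Y'$ and $X\setminus X'$. Conversely, every independent pair gives a tight set in this way. This set separates $s$ from $t$, because it consists of all edges leaving $\{s\}\cup(Y\setminus Y')\cup X'$.

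The probability that the set of failed edges equals a given tight set is $\varepsilon^M\delta^{\,n|Y'|+|X'|}$, times a factor in $[1-n\varepsilon,1]$ for the active edges. For any other separating set $F$ the probability is at most $\varepsilon^{M+1}$. There are at most $2^n$ sets to sum over, so the reliability $R$ satisfies
$$\left|\frac{1-R}{\varepsilon^M}-Z\right|\le n2^n\varepsilon<\tfrac12\,2^{-n^3},\qquad\text{where } Z=\sum_{a,b}c_{a,b}\,\delta^{\,na+b}.$$

*The digits.* Since $a,b<n$, the exponents $na+b$ are distinct and smaller than $n^2$. Hence $Z$ is a multiple of $2^{-n^3}$ and is found from $R$ by rounding. Since $c_{a,b}\le2^{|X|+|Y|}<2^n$, the $c_{a,b}$ are the digits of $Z$ in base $2^n$. ∎

### 6.2 Reducing reliability to a watershed cut with one extra edge

**Intuition** We offer $t$ a direct edge to a background seed. This edge costs more than an active edge and less than a failed one, so the tree uses it exactly when $t$ has no active path to $s$.

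Given a network $G$, let edge $e$ have weight $1$ when it is active and weight $3$ when it fails. Attach a new node $z$ to $t$ by an edge $g$ of weight $2$. The seeds are $s$, with label 1, and $z$, with label 2.

**Lemma 6.2** *For every outcome and every MST $T$, node $t$ receives label 1 if and only if an active path joins $s$ and $t$.*

**Proof** After the seeds are merged, $g$ joins $t$ to the root. Since $g$ is the only edge at $z$, node $t$ has label 2 exactly when $g\in T$.

Suppose that an active path exists and $g\in T$. Some edge of the path joins the two components of $T\setminus g$, and exchanging it for $g$ gives a lighter tree. Suppose that no active path exists and $g\notin T$. Then the tree path from $t$ to the root contains an edge of weight 3, and exchanging it for $g$ gives a lighter tree. Both cases contradict the minimality of $T$. ∎

Thus $p_t(1)$ equals the reliability of $G$. Together with Lemma 6.1 this proves Theorem 3.5(a).

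### 6.3 Solving the watershed problem by counting

**Intuition** Only the processing order matters, and $k$ random bits per edge almost always determine it. A label probability is then close to the fraction of bit strings on which Kruskal's algorithm returns that label.

Let $p^{(k)}$ be the fraction of the $2^{km}$ tuples $(j_e)_{e\in E}$ for which the weights $\hat w_e(j_e)$ give node $i$ the label $l$.

**Lemma 6.3** *For arbitrary distributions $PD_e$ we have $|p_i(l)-p^{(k)}|\le m^2 2^{-k}$.*

**Proof** Put $N=2^k$. Take independent uniform variables $U_e$ on $(0,1)$, and set $w_e=Q_e(U_e)$ and $j_e=\lfloor NU_e\rfloor$. It suffices to bound the probability that the weights $w_e$ and $\hat w_e(j_e)$ have different processing orders.

Let $e$ have a smaller number than $f$. Then $e$ is processed before $f$ exactly when
$$Q_e(U_e)\le Q_f(U_f). \tag{2}$$
The values of $(j_e,j_f)$ divide the unit square into $N^2$ cells, and passing from $w$ to $\hat w$ moves $(U_e,U_f)$ to the center of its cell. If (2) holds somewhere in cell $(j,j')$, then by monotonicity it holds throughout each cell $(j-d,j'+d)$ with $d\ge1$. Each of the $2N-1$ diagonals $j+j'=\text{const}$ therefore contains at most one cell on which the truth of (2) varies. So the order of $e$ and $f$ changes with probability less than $2/N$. Summing over the $\binom m2$ pairs gives the bound. ∎

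**Proof of Theorem 3.5(b)** Build a circuit that reads the $km$ bits of $(j_e)$, sorts the edges with the comparator, runs Kruskal's algorithm, and accepts if node $i$ receives label $l$. It accepts exactly $2^{km}p^{(k)}$ inputs. Convert it to a CNF formula, and let $H_k$ be the network of Lemma 6.1. The reliability of $H_k$ yields $p^{(k)}$, all steps take polynomial time, and Lemma 6.3 bounds the error. ∎

**Proof of Theorem 3.5(c)** For these distributions, $\hat w_e(j)$ is a rational number computable in polynomial time. A comparator can therefore be built in time polynomial in $k$ and the input length. It remains to find a denominator for $p_i(l)$.

Multiply all weights by a common denominator, so that all listed values and interval endpoints are integers. This changes no label. The probabilities of the values of $\lfloor w_e\rfloor$ are then multiples of $1/D_e$. Here $D_e$ is the product of the denominators of the listed probabilities in the finite case, and the length of the interval in the uniform case.

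The fractional parts of the uniform weights are independent and uniform, and they are independent of all integer parts. Their relative order is thus a uniformly random permutation of at most $m$ items. Together with the integer parts, it almost surely determines the processing order. Hence $p_i(l)$ is a multiple of $1/D$, where $D=m!\prod_e D_e$ has polynomially many bits.

Apply part (b) with the least $k\ge1$ such that $2^k>2m^2D$. The multiple of $1/D$ nearest to $p^{(k)}$ is $p_i(l)$. ∎
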